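# The Worst-Case Price of Sharing and Learning Weights in Mixtures of Hypergraph Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of hypergraph Laplacians impute missing sensor readings with a few shared weights. We study two costs of this design: the error caused by sharing weights that are only nearly equal, and the work needed to find the best weights. Let the readings lie in $[-1,1]$, and let $\kappa=NT(1+1/\mu)$ for $N$ sensors, $T$ times and ridge $\mu$. If every coupling changes by a factor between $e^{-\zeta}$ and $e^{\zeta}$, the largest possible change of an imputed value, over all networks, is
$$(2+o(1))\operatorname{erf}\bigl(\zeta\sqrt{\log\kappa}/4\bigr)$$
as $\kappa\to\infty$, uniformly in $\zeta$. The same scale governs learning. Suppose that $p$ weights each range over a factor of eight, and that the validation loss must be minimized to a small constant accuracy. For fixed $p$, deterministic first-order methods need $\Theta((\log\kappa)^{p/2})$ queries in the worst case. For growing $p$, time $2^{O(p\log p)}$ times a polynomial in $\kappa$ and the input length suffices. Under Gap-ETH, the exponent cannot be reduced to $o(p\log p)$.

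## 1 Introduction

Inside a long gap, a sensor must be imputed from other sensors. Wu et al. (2026) do this with MoHL, a reconstruction regularized by a mixture of hypergraph Laplacians. All groups of one size share a weight, and the weights are fitted to masked observations by adjoint gradients.

Two questions about this design remain open. First, sharing should cost little when the couplings it ties together are nearly equal. Wu et al. prove this for an analogous linear regression, which does not say how nearly equal they must be for the imputer itself. Second, their generalization theorem contains an optimization error, with no bound on the work needed to make it small.

Both questions depend on how fast an imputed value can respond to the couplings. A reading may reach a missing cell through thousands of edges, so small changes could accumulate. The available bounds grow polynomially with the inverse ridge or linearly with the number of cells. We show that the worst-case rate is the square root of a logarithm, and we find its constant.

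**Contributions.** Throughout, the readings used in the solve lie in $[-1,1]$.

**(1) A bound for every network.** Changing each log-coupling by at most $\zeta$ moves each imputed value by at most $\zeta\sqrt{1+\frac12\log\kappa}$, for every mask (Theorem 1).

**(2) The exact worst case.** As $\kappa\to\infty$, the largest change over all networks is asymptotic to $2\operatorname{erf}(\zeta\sqrt{\log\kappa}/4)$ (Theorem 2). On some networks, a mismatch of order $1/\sqrt{\log\kappa}$ lets free weights succeed where every shared weight fails (Proposition 1).

**(3) Matching bounds for learning.** On boxes of constant logarithmic width and at small constant accuracy, grid search has the optimal order of queries among deterministic first-order methods when $p$ is fixed. The order $p\log p$ of its exponent is optimal under Gap-ETH (Theorem 3).

## 2 Related Work

**Laplacian imputation.** A Laplacian reconstruction is an average over the endpoint of a random walk (Doyle and Snell, 1984; Zhu et al., 2003). Wu et al. (2026) control its dependence on the weights through the resolvent identity, which loses a factor $\mu^{-2}$.

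**Perturbation of hitting distributions.** Entrywise perturbation bounds for Markov chains grow linearly with the number of states (O'Cinneide, 1993). The closest statement we know is Corollary 5 of Guha (2026). It bounds the total variation change of a hitting distribution by $\tanh(m\zeta/2)$ on a network with $m$ free vertices. Theorem 1 replaces the slope $m$ by at most $\sqrt m$, and by $O(\sqrt{\log m})$ when the inverse ridge is polynomial in $m$.

In the other direction, bounded changes of conductances can alter harmonic functions drastically (Lyons, 1987; Benjamini, 1991) and change mixing times by unbounded factors (Ding and Peres, 2013). We borrow from this work the device of biasing left turns against right turns.

**Entropy and martingale variation.** Benjamini et al. (2015) combine entropy with Cauchy–Schwarz to bound gradients of harmonic functions. Schild et al. (2018) bound the average length of electrical flows across edges, and Gurel-Gurevich et al. (2026) sharpen that bound using entropy. Our proof of Theorem 1 uses related tools for a different quantity. The potential in Theorem 2 is built from the Gaussian isoperimetric function, following Mertens and Zamir (1977) and Bobkov (1997). The new step is to use the logarithm of the Green function as the time variable, through an inequality that holds on every edge.

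**Tuning graph-based learners.** Balcan and Sharma (2021) and Du et al. (2025) bound the number of instances needed to tune label propagation. Theorem 3 concerns computation on a single instance. Its lower bounds use a standard adversary argument (Nemirovski and Yudin, 1983) and the packing of logarithmically many variables into one symbol (Lokshtanov et al., 2011).

## 3 Problem Statement and Preliminaries

### 3.1 Problem statement

**Networks and imputations.** Let $V=[N]\times[T]$ be the set of cells. A *network* consists of symmetric couplings $w_{xy}\ge0$, with graph Laplacian $L$, and a ridge $\mu>0$. For a mask $W\in\{0,1\}^V$ and readings $Y\in[-1,1]^V$, the imputation is
$$\widehat X:=\mathcal A^{-1}(W\odot Y),\qquad \mathcal A:=\operatorname{diag}(W)+L+\mu I. \tag{1}$$
The network has *scale at most $\kappa$* if $|V|(1+1/\mu)\le\kappa$. The couplings may have any size. Two nonnegative numbers are *$\zeta$-close* if each is at most $e^\zeta$ times the other.

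**The MoHL models.** For a group $e$ of sensors, let $P_e:=\operatorname{diag}(\mathbf 1_e)-\mathbf 1_e\mathbf 1_e^\top/|e|$. This Laplacian couples each pair in $e$ with weight $1/|e|$. MoHL-Static couples consecutive times by $\lambda_T/4$ and has the spatial operator
$$\alpha_0L_{\rm prior}+\sum_{s=2}^S\beta_s\sum_{e\in\mathcal H_s}P_e.$$
Here $L_{\rm prior}$ is a weighted graph Laplacian, $\mathcal H_s$ contains the groups of order $s$, and $\beta_s$ is the order weight with its normalization absorbed. MoHL-Free rescales each pair separately, and gated MoHL rescales couplings according to their context. All three have the form (1), with $Y$ the rescaled residuals.

The *discovery rule* (Wu et al., 2026, Definition 1) builds groups from an affinity matrix. It joins each sensor to its $s-1$ neighbors of highest affinity and keeps the group if those affinities reach a threshold $c_{\min}\in(0,1]$. Duplicate groups are removed.

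**Problem 1 (Price of sharing).** Determine $\Delta(\zeta,\kappa):=\sup|\widehat X'_v-\widehat X_v|$. The supremum runs over pairs of networks of scale at most $\kappa$ with the same cells, the same ridge and $\zeta$-close couplings, and over all common masks, readings and cells $v$.

**Problem 2 (Learning the mixture).** Given a MoHL-Static instance and masked cells $\Omega_{\rm learn}$, on which $W=0$, minimize
$$\mathcal L(\theta):=\frac1{|\Omega_{\rm learn}|}\sum_{v\in\Omega_{\rm learn}}\ell\bigl(\widehat X_v(\theta)-Y_v\bigr)$$
to additive error $\varepsilon$. The vector $\theta$ contains the logarithms of $p$ of the parameters, and the others are fixed. It ranges over a box $\Theta$ with sides at most $D$, on which the scale is at most $\kappa$. The loss $\ell$ is the absolute value, or a fixed Huber loss normalized to be 1-Lipschitz.

### 3.2 Imputation weights and electrical networks

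Fix a cell $v$, and write $h:=\widehat X$, $g:=\mathcal A^{-1}e_v$ and $k_x:=W_x+\mu$. The matrix $\mathcal A^{-1}$ is symmetric and entrywise nonnegative, and $\mathcal A\mathbf 1=k$. Hence
$$h_v=\sum_xg_xW_xY_x,\qquad \sum_xk_xg_x=1,\qquad \bigl(\max_xg_x\bigr)\sum_xk_x\le\kappa. \tag{2}$$
In particular, $|h|\le1$.

The weight $W_xg_x$ has two standard interpretations (Doyle and Snell, 1984). It is the part of a unit current from $v$ that leaves through the reading at $x$. It is also the probability that a walk from $v$ stops at that reading. From a cell $x$, this walk moves to $y$, stops at the reading, or is killed, with probabilities proportional to $w_{xy}$, $W_x$ and $\mu$.

For an arbitrarily oriented edge $e=(x,y)$, put $\nabla_ef:=f_x-f_y$. Differentiating (1) gives
$$\frac{\partial h_v}{\partial\log w_e}=-w_e\,\nabla_eg\,\nabla_eh,\qquad \frac{\partial h_v}{\partial\log\mu}=-\mu\sum_xg_xh_x. \tag{3}$$

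## 4 The Price of Sharing

### 4.1 A bound for every network

**Theorem 1 (Sensitivity).** *Suppose that two networks of scale at most $\kappa$ have $\zeta$-close couplings and $\zeta$-close ridges. For every mask, all readings in $[-1,1]$ and every cell $v$,*
$$|\widehat X'_v-\widehat X_v|\le\zeta\Lambda,\qquad \Lambda:=\sqrt{\min\bigl\{|V|,\ 1+\tfrac12\log\kappa\bigr\}}.$$

The main experiments of Wu et al. have $N=100$, $T=2016$ and $\mu\ge10^{-5}$, which gives $\Lambda<3.6$. Changing every coupling by one percent therefore moves no imputed residual by more than four percent of the largest observed one. Their resolvent estimate, which measures parameters in $\ell_1$ and imputations in Frobenius norm, has constant $10^{14}\|W\odot Y\|_F$ on their parameter box.

### 4.2 The exact worst case

**Theorem 2 (Error-function law).** *As $\kappa\to\infty$, uniformly in $\zeta>0$,*
$$\Delta(\zeta,\kappa)=(2+o(1))\operatorname{erf}\Bigl(\frac{\zeta\sqrt{\log\kappa}}4\Bigr).$$

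The error function here is the total variation distance between two unit-variance Gaussians whose means differ by $\zeta\sqrt{\frac12\log\kappa}$. Letting $\zeta\to0$ shows that the best Lipschitz constant in the log-couplings is asymptotic to $\sqrt{(\log\kappa)/\pi}$. The worst-case change vanishes exactly when $\zeta=o(1/\sqrt{\log\kappa})$.

Retuning the shared weight does not remove this threshold.

**Proposition 1 (Nearly equal weights can be essential).** *For every $\varepsilon>0$ there is a $C$ such that, for all large $\kappa$, some set of order-two groups, mask and array $Y\in[-1,1]^V$ have the following properties, with no prior graph.*

1. *For every shared weight and every ridge, the mean absolute error over all missing cells is at least $1-\varepsilon$.*
2. *Some network of scale at most $\kappa$ on the same support has error at most $\varepsilon$, although all its nonzero couplings are $(C/\sqrt{\log\kappa})$-close to one value.*

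## 5 The Price of Learning

### 5.1 Optimization error

A *first-order method* knows the graph, groups, masks and box. It accesses the readings only by querying the exact values of $\mathcal L(\theta)$ and $\nabla\mathcal L(\theta)$. One query corresponds to one forward solve and one adjoint solve.

*Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis about 3-CNF formulas with $m$ variables and $O(m)$ clauses. For some $c_0,\eta_0>0$, no algorithm running in time $O(2^{c_0m})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\eta_0$ of the clauses.

**Theorem 3 (Complexity of learning the mixture).**

*(i) Problem 2 can be solved with at most*
$$(1+D\Lambda/\varepsilon)^p\le3(1+D/\varepsilon)^p\,p^{p/2}\sqrt\kappa$$
*evaluations of $\mathcal L$. For fixed $D$ and $\varepsilon$, the time is $2^{O(p\log p)}$ times a polynomial in $\kappa$ and the input length.*

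*(ii) There are $c,\varepsilon_0>0$ such that, for $D=\log8$, $\varepsilon\le\varepsilon_0$ and $1\le p\le c\sqrt{\log\kappa}$, every deterministic first-order method needs at least $(c\sqrt{\log\kappa}/p)^p$ queries in the worst case.*

*(iii) Under Gap-ETH there is an $\varepsilon_1>0$ such that, for $D=\log8$ and $\varepsilon\le\varepsilon_1$, the factor $2^{O(p\log p)}$ in (i) cannot be replaced by $2^{o(p\log p)}$ for any algorithm.*

*Both lower bounds hold for groups that the discovery rule returns on a suitable affinity matrix.*

The lower bounds come from trees in which the fraction of right turns records an order weight. A band of depth $d$ records the weight to precision of order $d^{-1/2}$ and adds $O(d)$ to $\log\kappa$. The readings at the leaves can then encode any function of the recorded values.

### 5.2 Estimation error

Theorem 1 also improves the generalization bound of Wu et al. (2026, Theorem 3), replacing its logarithm of the conditioning by an iterated logarithm.

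**Corollary 1.** *Consider MoHL-Static, MoHL-Free or gated MoHL, with $p$ parameters in a box of sides at most $D$ and scale at most $\kappa$. Fix the masks, groups, gate context and fitting residuals, the last in $[-1,1]$. Let the targets at $n$ masked cells carry independent, centered, $\sigma$-sub-Gaussian noise. With probability at least $1-\eta$, the average unnormalized Huber loss $\mathcal L_\delta$ with threshold $\delta$ satisfies*
$$\sup_\theta|\mathcal L_\delta(\theta)-\mathbb E\mathcal L_\delta(\theta)|\le C\delta\sigma\sqrt{\frac{p\log(2+D\Lambda/\delta)+\log(2/\eta)}n},$$
*where $C$ is an absolute constant.*

**Scope.** Theorem 1, Theorem 3(i) and Corollary 1 hold at every size. The lower bounds are asymptotic and use constructed instances, whose ridges fall below the fixed numerical range of Wu et al. In Theorem 3 the affinity matrix is supplied with the instance and is not estimated from its readings. The extremal networks of Section 4 use order-two groups that need not come from the discovery rule. None of the lower bounds asserts that MoHL fails on traffic data.

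## 6 Conclusion

For bounded readings, the worst-case response of a Laplacian imputer to its couplings is governed by $\zeta\sqrt{\log\kappa}$ and follows an exact asymptotic law. This determines how nearly equal couplings must be for sharing to be safe on every network. It also determines how finely a fixed number of order weights must be searched.

Two questions remain. The constant in the exponent $p\log p$ is not determined by Theorem 3. It is also open whether learning remains hard when the data follow MoHL's own Gaussian model.

# Appendix

## A Proofs

We use the notation of Section 3.2 and the following facts.

- Only the connected component of $v$ affects $h_v$. In the upper bounds we restrict to it, so $g>0$.
- For all vectors $a,b$, we have $\sum_ew_e\nabla_ea\,\nabla_eb=\langle a,Lb\rangle$. Also, $Lg=e_v-k\odot g$.
- For $a\ge b>0$,
$$\frac{a-b}{a+b}\le\frac12\log\frac ab. \tag{4}$$
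- If the component contains an observed cell, (1) is well defined at $\mu=0$. Let $g^0$ be the corresponding Green function. Then $g^0-g=\mu(\operatorname{diag}(W)+L)^{-1}g\ge0$. By (2) and the maximum principle,
$$\sum_xW_x(g^0_x-g_x)=\mu\sum_xg_x\le\mu|V|g^0_v, \tag{5}$$
where $g^0_v$ is the effective resistance from $v$ to the readings.

All constructions have $T=1$.

### A.1 Proof of Theorem 1

*Step 1: energy.* Direct expansion gives
$$2h_x(\mathcal Ah)_x-(\mathcal A(h^2))_x=k_xh_x^2+\sum_yw_{xy}(h_x-h_y)^2.$$
Substitute $(\mathcal Ah)_x=W_xY_x$ and use $2h_xY_x-h_x^2\le1$. Multiplying by $g_x$ and summing yields
$$\mu\sum_xg_xh_x^2+\sum_{e=(x,y)}w_e(g_x+g_y)(\nabla_eh)^2\le\sum_xg_xW_x-h_v^2\le1. \tag{6}$$

*Step 2: entropy.* Put $\mathcal I:=\sum_{e=(x,y)}w_e(\nabla_eg)^2/(g_x+g_y)$. By (4), (2) and Jensen's inequality for the probability vector $k\odot g$,
$$2\mathcal I\le\langle\log g,Lg\rangle=\sum_xk_xg_x\log\frac{g_v}{g_x}\le\log\Bigl(g_v\sum_xk_x\Bigr)\le\log\kappa.$$

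*Step 3: level sets.* The current leaving a set $U=\{g\ge t\}$ is $\langle\mathbf 1_U,Lg\rangle\le1$, and each boundary edge contributes $w_e|\nabla_eg|$. There are at most $|V|-1$ nonempty proper sets of this form. Every edge with $\nabla_eg\ne0$ leaves one of them, so
$$\mathcal I\le\sum_ew_e|\nabla_eg|\le|V|-1.$$

*Step 4: integration.* By Cauchy–Schwarz and (6),
$$\sum_ew_e|\nabla_eg\,\nabla_eh|+\mu\sum_xg_x|h_x|\le\Bigl(\mathcal I+\mu\sum_xg_x\Bigr)^{1/2}\le\Lambda.$$
The two networks have the same support. Interpolate linearly between the logarithms of their nonzero couplings and of their ridges. The scale stays at most $\kappa$, so (3) bounds the derivative of $h_v$ along this path by $\zeta\Lambda$. ∎

### A.2 Upper bound in Theorem 2

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $I:=\phi\circ\Phi^{-1}$. On $(0,1)$,
$$0<I<\tfrac12,\qquad I''=-1/I,\qquad(\Phi^{-1})'=1/I.$$
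Fix $\epsilon\in(0,1/4)$. Let $I_0$ be the minimum of $I$ and $K$ the maximum of $|I'|$ on $[\epsilon,1-\epsilon]$. Define
$$u:=\tfrac12+(\tfrac12-\epsilon)h,\qquad g_*:=\frac{\epsilon I_0}{\sum_xk_x},\qquad f:=g+g_*,$$
$$b_0:=\frac{2K}{\epsilon I_0},\qquad b_x:=\sqrt{b_0^2+\tfrac12\log(f_x/g_*)}.$$
Then $u_x\in[\epsilon,1-\epsilon]$. By (2),
$$b_0\le b_x\le\bar b:=\sqrt{C_\epsilon+\tfrac12\log\kappa},$$
where $C_\epsilon$ depends only on $\epsilon$. Finally, set
$$G_x:=b_xI(u_x),\qquad F_x:=-f_xb_xI'(u_x),\qquad Q_e:=\nabla_eG\,\nabla_ef+\nabla_eF\,\nabla_eu.$$

**Lemma 1 (Edge inequality).** *On every edge, $Q_e\ge(1-\epsilon)|\nabla_eg\,\nabla_eu|$.*

*Proof.* Orient $e=(x,y)$ so that $f_x\ge f_y$, and hence $b_x\ge b_y$. Write $t:=u_x-u_y$, $I_x:=I(u_x)$ and $I_y:=I(u_y)$. Let $\bar I$ be the maximum of $I$ between $u_x$ and $u_y$. By Taylor's theorem, both
$$B_x:=I_x-I'(u_x)t-I_y\qquad\text{and}\qquad B_y:=I_y+I'(u_y)t-I_x$$
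are at least $t^2/(2\bar I)$. Expanding $Q_e$ gives
$$Q_e=\underbrace{f_xb_xB_x+f_yb_yB_y}_{Q_1}+\underbrace{(b_x-b_y)(f_x-f_y)I_y}_{Q_2}-\underbrace{(b_x-b_y)f_y(I_x-I_y)}_{Q_3},$$
with $Q_1,Q_2\ge0$. Put $P:=(f_x-f_y)|t|=|\nabla_eg\,\nabla_eu|$. Since
$$b_x-b_y=\frac{\log(f_x/f_y)}{2(b_x+b_y)}\le\frac{f_x-f_y}{4b_0f_y},$$
we have $|Q_3|\le KP/(4b_0)\le\epsilon P/2$. It remains to show that $Q_1+Q_2\ge(1-\epsilon/2)P$.

If $|t|\ge1/b_0$, then $Q_1\ge f_xb_0t^2/(2\bar I)\ge f_x|t|\ge P$.

Otherwise, $\bar I-I_y\le K/b_0\le\epsilon\bar I/2$. Because $f$ and $b$ are ordered alike,
$$Q_1\ge\frac{(f_x+f_y)(b_x+b_y)t^2}{4\bar I}.$$
By (4), $(f_x+f_y)(b_x^2-b_y^2)\ge f_x-f_y$. Therefore
$$Q_1+Q_2\ge2\sqrt{Q_1Q_2}\ge P\sqrt{I_y/\bar I}\ge(1-\epsilon/2)P.\qquad∎$$

*Summing over edges.* Put $z_x:=\frac12+(\frac12-\epsilon)W_xY_x/k_x$, which lies in $[\epsilon,1-\epsilon]$. Then
$$Lu=k\odot(z-u),\qquad Lf=e_v+g_*k-k\odot f.$$
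Consequently,
$$\sum_ew_eQ_e=G_v+g_*\sum_xk_xG_x-\sum_xk_xf_xb_x\bigl[I(u_x)+I'(u_x)(z_x-u_x)\bigr].$$
By concavity, each bracket is at least $I(z_x)>0$. The first two terms total at most $\bar bI(u_v)+\epsilon I_0\bar b\le(1+\epsilon)\bar bI(u_v)$. Lemma 1 and (3) now give
$$\sum_e\Bigl|\frac{\partial\,\Phi^{-1}(u_v)}{\partial\log w_e}\Bigr|=\frac{\sum_ew_e|\nabla_eg\,\nabla_eu|}{I(u_v)}\le\frac{1+\epsilon}{1-\epsilon}\,\bar b.$$

*Integration.* Along the path of Appendix A.1, $\Phi^{-1}(u_v)$ moves by at most $a:=\zeta\bar b(1+\epsilon)/(1-\epsilon)$. An interval of length $a$ has Gaussian measure at most $\operatorname{erf}(a/\sqrt8)$. Since $\operatorname{erf}(\lambda t)\le\lambda\operatorname{erf}(t)$ for $\lambda\ge1$ and $t\ge0$,
$$\Delta(\zeta,\kappa)\le\frac2{1-2\epsilon}\cdot\frac{1+\epsilon}{1-\epsilon}\sqrt{1+\frac{2C_\epsilon}{\log\kappa}}\ \operatorname{erf}\Bigl(\frac{\zeta\sqrt{\log\kappa}}4\Bigr).$$
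The prefactor does not depend on $\zeta$. Let $\kappa\to\infty$ and then $\epsilon\to0$. ∎

### A.3 Lower bound in Theorem 2

*Step 1: the network.* Fix $\rho>1$ and let $d\to\infty$. Constants may depend on $\rho$. Take sites $(i,j)$ with position $i\in\{-d^2,\dots,d^2\}$, read cyclically, and level $0\le j\le d$. Each site at level $j$ holds $n_j:=\lceil d^2\rho^{j/2}\rceil$ sensors.

For a tilt $a\in[0,1]$, couple every sensor at $(i,j)$ to every sensor at $(i\pm1,j+1)$ with weight $w_0e^{\pm a}$, where $w_0:=1/(dn_d)$. At $a=0$, these are order-two groups with one shared weight. Observe level $d$ only, take $v$ at $(0,0)$, and set $\mu:=w_0/d^2$.

Both $N$ and $1/\mu$ equal $\rho^{d/2}d^{O(1)}$. The largest $d$ for which the scale is at most $\kappa$ therefore satisfies $d\sim\log\kappa/\log\rho$.

*Step 2: the walk.* From level $0$ the walk can only move up. From a level $0<j<d$, a move goes up with probability
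$$\frac{n_{j+1}}{n_{j+1}+n_{j-1}}=\frac\rho{1+\rho}+O(d^{-2}).$$
The walk is killed with probability at most $d^{-2}$ per step. On reaching level $d$, it stops there immediately with probability $1-O(1/d)$.

Over $O(d)$ steps, its level can thus be coupled, with failure probability $O(1/d)$, to a walk reflected at $0$ with upward probability $\rho/(1+\rho)$. By the law of large numbers, the hitting time $H$ of level $d$ satisfies $H/\sigma_d^2\to1$ in probability, where
$$\sigma_d^2:=d\,\frac{\rho+1}{\rho-1}.$$

Given the sequence of levels, the horizontal steps are independent signs. Their mean is $\tanh a$ on upward moves and $-\tanh a$ on downward moves. Their sum therefore has mean $d\tanh a$ and variance $H(1-\tanh^2a)$. With probability tending to one, the walk does not wrap around.

If $ad/\sigma_d\to b<\infty$, the central limit theorem shows that the final position $i_{\rm end}$ satisfies
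$$i_{\rm end}/\sigma_d\Rightarrow\mathcal N(b,1). \tag{7}$$
The same argument applies at $\mu=0$.

*Step 3: the readings.* Suppose $\zeta\sqrt{\log\kappa}\to c\in(0,\infty)$. For the tilt $a=\zeta$,
$$b=c\sqrt{\frac{\rho-1}{(\rho+1)\log\rho}}.$$
Give position $i$ the reading $\operatorname{sign}(i-b\sigma_d/2)$. By (7), the imputations at tilts $0$ and $\zeta$ tend to $-\operatorname{erf}(b/\sqrt8)$ and $\operatorname{erf}(b/\sqrt8)$. As $\rho\downarrow1$, we have $b\to c/\sqrt2$. Hence
$$\liminf\Delta(\zeta,\kappa)\ge2\operatorname{erf}(c/4).$$

*Step 4: uniformity.* By passing to subsequences, it remains to treat $c=\infty$ and $c=0$. The first case follows from Step 3 and monotonicity in $\zeta$.

For the second, cutting the interpolation path into $m$ pieces gives $\Delta(m\zeta,\kappa)\le m\Delta(\zeta,\kappa)$. Fix $c'>0$ and take $m:=\lceil c'/(\zeta\sqrt{\log\kappa})\rceil$. Step 3 gives
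$$\liminf\frac{\Delta(\zeta,\kappa)}{\zeta\sqrt{\log\kappa}}\ge\frac{2\operatorname{erf}(c'/4)}{c'}.$$
Letting $c'\downarrow0$ gives $1/\sqrt\pi$, as required. ∎

### A.4 Proof of Proposition 1

Use the network of Appendix A.3 with $\rho=2$, and let $N_0$ be its number of sensors. Give level $d$ the readings $\operatorname{sign}(i)$, with $\operatorname{sign}(0)=0$, and give the other levels the value $0$. Attach $dN_0$ new missing sensors to $v$, each with coupling $w_0$ and value $1$. They form a fraction $1-O(1/d)$ of the missing cells.

With any shared weight and ridge, the reflection $i\mapsto-i$ preserves the network, fixes the new sensors and negates the observed readings. The new sensors are therefore imputed by $0$, which proves the first claim.

For the second claim, choose $b$ with $2\Phi(b)-1>1-\varepsilon/2$, and use the tilt $a=b\sigma_d/d=O(d^{-1/2})$. At $\mu=0$, the new sensors have the same imputation as $v$ and do not affect it. This value tends to $2\Phi(b)-1$ by (7).

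Every resistance to the readings is $O(d/w_0)$. By (5), the ridge $\mu=w_0/(d^2N)$ changes each imputation by $O(1/d)$. The logarithm of the scale is $O(d)$, so we may take $d$ proportional to $\log\kappa$. ∎

### A.5 Trees that record the order weights

**Lemma 2.** *Fix $p\ge1$, $q\ge2$ and $\eta\in(0,1/2)$. Put $S:=p+1$ and $\gamma_s:=9^{s-S}$, and let $\Theta$ be the box $\gamma_s\le\beta_s\le8\gamma_s$ for $2\le s\le S$. There are a map $\chi:\Theta\to[q]^p$ and points $\theta_\tau\in\Theta$, indexed by $\tau\in[q]^p$, with the following property.*

*For each nonempty set $J$ of orders, there is a MoHL-Static network with $N\le S\,2^{O(|J|^2q^2/\eta)}$ sensors whose groups come from the discovery rule. It has an unobserved root $v$ and disjoint sets $O_\sigma$ of observed sensors, indexed by $\sigma\in[q]^J$. For $\mu\le\eta/(4N9^S)$, the weights $\omega_\sigma(\theta):=\sum_{x\in O_\sigma}g_x$ satisfy*

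*(a) $\omega_{\tau_J}(\theta_\tau)\ge1-\eta$ for every $\tau$;*

*(b) $\sum_{\sigma\ne\chi(\theta)_J}\omega_\sigma(\theta)\le\eta$ for every $\theta\in\Theta$.*

*Proof. Step 1: construction.* Put $d:=\lceil8\cdot10^4|J|q^2/\eta\rceil$. Take a complete binary tree with one band of $d$ levels for each $s\in J$, in increasing order away from the root. Observe only the leaves.

Each parent in band $s$ is the first member of its own cluster of $s$ sensors, whose other members are new. Prior edges of conductance $\gamma_s$ join the parent to its left child, and the last member of the cluster to the right child. The prior weight is fixed.

Let the affinity be $1$ within clusters and $0$ otherwise, with ties broken by index. All discovered groups then lie inside clusters. A cluster of size $s$ is itself a group, and its last member belongs to exactly one group of each order $2,\dots,s$.

*Step 2: control by the weights.* Let $c_s$ be the effective conductance of such a cluster between its first and last members. It is a continuous function of $\beta_2,\dots,\beta_s$. The full group alone has conductance $\beta_s/2$, and the indicator of the last member has energy at most $\sum_{j\le s}\beta_j$. Thus
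$$\beta_s/2\le c_s\le\beta_s+\gamma_s.$$

In units of $1/\gamma_s$, a left branch has resistance $1$ and a right branch has resistance $R_s:=1+\gamma_s/c_s\in[1,3]$. Put $z_s:=1/(1+\sqrt{R_s})$. Whatever the lower-order weights, $R_s\ge3/2$ at $\beta_s=\gamma_s$ and $R_s\le5/4$ at $\beta_s=8\gamma_s$. So $z_s$ attains every value in $[0.45,0.47]$.

Define code points $t_i:=0.45+i/(50q)$ for $i\in[q]$. Choosing $\beta_2,\beta_3,\dots$ in turn gives a point $\theta_\tau$ with $z_s=t_{\tau_s}$ for all $s$. Let $\chi(\theta)_s$ index a code point nearest to $z_s$.

*Step 3: the current.* First take $\mu=0$. All subtrees at a given depth are identical. If the two children of a parent in band $s$ have resistance $r$ to the readings below them, the fraction of current going right and the parent's resistance are
$$\psi(r)=\frac{1+r}{1+R_s+2r},\qquad \Psi(r)=\frac{(1+r)(R_s+r)}{1+R_s+2r}.$$
We have $\psi\in[1/4,1/2]$, $|\psi'|\le1/8$ and $\Psi'=\psi^2+(1-\psi)^2\le5/8$. The map $\Psi$ preserves $[0,2]$ and fixes $\sqrt{R_s}$, where $\psi$ equals $z_s$.

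Because $\gamma_s\le1$ increases with $s$, each band starts at its bottom with $r\in[0,2]$ in its own units. The splitting fractions in band $s$ therefore differ from $z_s$ by at most $\frac18\cdot2\sum_{j\ge0}(5/8)^j=2/3$ in total.

Choose a leaf with probability equal to its current. Its turns are independent. If $U_s$ counts its right turns in band $s$, then
$$\mathbb E(U_s/d-z_s)^2\le\frac1{4d}+\frac4{9d^2}\le\frac1d.$$
By Markov's inequality, with probability at least $1-\eta/2$,
$$|U_s/d-z_s|<\frac1{200q}\qquad\text{for all }s\in J. \tag{8}$$

*Step 4: decoding.* Let $O_\sigma$ contain the leaves with $|U_s/d-t_{\sigma_s}|\le1/(200q)$ for all $s\in J$. These sets are disjoint. At $\theta_\tau$, a leaf satisfying (8) lies in $O_{\tau_J}$. At any $\theta$, such a leaf lies in no $O_\sigma$ with $\sigma\ne\chi(\theta)_J$.

Finally, $g^0_v\le2\cdot9^S$. By (5), the ridge only decreases the leaf weights, and by at most $\eta/2$ in total. This proves (a) and (b). ∎

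### A.6 Proof of Theorem 3

*Part (i).* Each coupling and the ridge are nonnegative combinations of the $e^{\theta_j}$ and constants. Their logarithms are therefore 1-Lipschitz in $\|\theta\|_\infty$, and Theorem 1 shows that $\mathcal L$ is $\Lambda$-Lipschitz.

Divide each side of $\Theta$ into $\lceil D\Lambda/\varepsilon\rceil$ equal intervals and evaluate one point in each resulting box. The best point is $\varepsilon$-optimal. The inequality $t^j\le j^je^t$ gives
$$\Lambda^p\le(p/2)^{p/2}e^{\Lambda^2}\le3p^{p/2}\sqrt\kappa,$$
and $\Lambda\ge1$, so the stated bound follows. The sampled weights can be taken rational, and each evaluation is then a polynomial-time linear solve.

*Part (ii).* Apply Lemma 2 with $\eta=1/4$ and with $J$ containing all orders. Using the largest allowed ridge, the logarithm of the scale is $O(p^2q^2)$. We may therefore take $q=\lfloor8c\sqrt{\log\kappa}/p\rfloor\ge8$ for a small absolute constant $c$.

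Let the root be the only masked cell, with target $1$. For $y\in[-1,1]^{q^p}$, assign the reading $y_\sigma$ to $O_\sigma$ and $0$ to the other leaves. Then
$$\widehat X_v(\theta)=\sum_\sigma\omega_\sigma(\theta)y_\sigma,$$
which is linear in $y$.

Run the method on $y=0$, and suppose it makes $m<(q/4)^p$ queries. Require $\widehat X_v$ and its gradient to vanish at these points and at the output. This imposes $(m+1)(p+1)<q^p$ homogeneous linear conditions on $y$. Take a nonzero solution, scaled so that $\|y\|_\infty=y_\tau=1$ for some $\tau$.

On this instance the method receives the same answers and returns a point with loss $\ell(1)$. By (a) and (2), $\widehat X_v(\theta_\tau)\ge1/2$, so the optimum is at most $\ell(1/2)$. Take $\varepsilon_0<\ell(1)-\ell(1/2)$, and note that $q/4\ge c\sqrt{\log\kappa}/p$.

*Part (iii).* Take a formula as in Gap-ETH, in which every variable occurs. Put $b:=\lfloor\frac13\log_2m\rfloor$ and $q:=2^b$. Split the variables into $p:=\lceil m/b\rceil$ blocks of at most $b$ variables, one block per order. A symbol in $[q]$ specifies an assignment to a block. Set
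$$\eta=\varepsilon_1:=\eta_0\,\ell(1/2)/4.$$

For each clause, take a separate network from Lemma 2, with $J$ the at most three blocks that the clause involves. Assign the reading $1$ to $O_\sigma$ when $\sigma$ satisfies the clause, and $0$ to all other leaves. The roots are the masked cells, all with target $1$. Use the smallest of the ridge bounds as the common ridge.

If $\tau$ satisfies the formula, (a) gives $\mathcal L(\theta_\tau)\le\eta$. Suppose instead that every assignment violates at least a fraction $\eta_0$ of the clauses. For any $\theta$, (b) gives $\widehat X_v\le\eta\le1/2$ at the root of every clause violated by $\chi(\theta)$. Hence
$$\mathcal L(\theta)\ge\eta_0\,\ell(1/2)=4\eta.$$
Evaluating an $\varepsilon_1$-optimal point therefore distinguishes the two cases.

The construction time, input length and scale are all $2^{O(q^2+p+\log m)}=2^{o(m)}$, while $p\log p=O(m)$. An algorithm with the factor $2^{o(p\log p)}$ would run in time $2^{o(m)}$, contradicting Gap-ETH. ∎

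### A.7 Proof of Corollary 1

In all three models, the log-couplings and the log-ridge are 8-Lipschitz in $\|\theta\|_\infty$. For MoHL-Free, this follows because each pair factor is a multiple of a softplus, whose logarithm is 1-Lipschitz. For gated MoHL, each log-gate is a clipped linear function of seven slopes with coefficients in $[-1,1]$. Theorem 1 gives
$$\|\widehat X(\theta)-\widehat X(\theta')\|_\infty\le8\Lambda\|\theta-\theta'\|_\infty.$$

For the Huber loss, the map $\xi\mapsto\ell_\delta(u-\xi)-\ell_\delta(u'-\xi)$ is $\min\{2\delta,|u-u'|\}$-Lipschitz. By symmetrization, a centered $a$-Lipschitz function of a $\sigma$-sub-Gaussian scalar is $Ca\sigma$-sub-Gaussian. The centered loss process therefore has sub-Gaussian increments in the metric
$$C\sigma n^{-1/2}\min\{\delta,\ \Lambda\|\theta-\theta'\|_\infty\}.$$
At any fixed point, it is $C\delta\sigma n^{-1/2}$-sub-Gaussian.

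Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) bounds the oscillation of such a process, with probability at least $1-2e^{-t^2}$, by a constant times the sum of its entropy integral and $t$ times its diameter. Together with the bound at one fixed point, this gives, with probability at least $1-\eta$,
$$\sup_\theta|\mathcal L_\delta-\mathbb E\mathcal L_\delta|\le\frac{C\sigma}{\sqrt n}\Bigl(\int_0^\delta\sqrt{p\log(1+D\Lambda/r)}\,dr+\delta\sqrt{\log(2/\eta)}\Bigr).$$
The integral is at most $C\delta\sqrt{p\log(2+D\Lambda/\delta)}$. ∎
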